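\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumerate}
\newtheorem{theo}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Limit of Parallel Splitting:\\ P-Completeness of Well-Conditioned Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu, Wei, Lin and Yan proposed to update all blocks of a regularized least squares problem in parallel, each with the step size given by its own Lipschitz constant. This rule can diverge. We show that no parallel algorithm runs at the speed the block constants suggest, unless $\mathsf{NC}=\mathsf{P}$. Least squares with a nuclear norm on each block is $\mathsf{P}$-complete even when the block condition number is at most $2$, all numbers are polynomially bounded, and a constant relative error is allowed. For the Lasso under the same conditions, we rule out polylogarithmic depth unless $\mathsf{PSPACE}=\mathsf{EXP}$. Both hardness results extend to all stationary points under the usual concave penalties. The main tool is a polynomial-size semidefinite relaxation of circuit evaluation in which errors add up over the gates instead of doubling at each gate. It also shows that semidefinite programming is $\mathsf{P}$-complete already at inverse-polynomial accuracy.
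\end{abstract}

\section{Introduction}
We study the parallel complexity of the multi-variable problem
\begin{equation}\label{eq_prob}
\min_{\x_1,\dots,\x_S} F(\x)=\lambda\sum_{s=1}^S f(\|\x_s\|_*)+\frac12\Big\|\sum_{s=1}^S\A_s\x_s-\bb\Big\|^2 .
\end{equation}
Each block $\x_s$ is a real $d\times d$ matrix, read as a vector when it is multiplied by $\A_s$, and $\A=[\A_1,\dots,\A_S]$. We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the operator norm. We assume:
\begin{itemize}
\item[\textbf{C1}] $f$ is a fixed nonnegative, concave, nondecreasing function on $[0,\infty)$. Its right derivative satisfies $f'(0)=1$ and $f'(t)\geq 1-Ct$ for a constant $C$.
\item[\textbf{C2}] $\A^T\A\succeq\mathbf{I}$, and $\|\A_s\|_2^2\leq2$ for every $s$.
\item[\textbf{C3}] $\lambda>0$ and the entries of $\A$ and $\bb$ are fractions written in unary. The input length is $n$.
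\end{itemize}

For $f(t)=t$, problem (\ref{eq_prob}) is the Lasso when $d=1$ and low rank regression when $d>1$. After normalization, (\textbf{C1}) also covers $(t+\epsilon)^p$ with fixed $\epsilon>0$, the logarithm, capped-$\ell_1$, SCAD and MCP penalties. Condition (\textbf{C2}) says that the block condition number is at most $2$. It implies $\|\A\|_2^2\leq 2S$.

We call $\hat\x$ \emph{stationary} if it is a fixed point of reweighting. That is, it minimizes $\lambda\sum_sw_s\|\x_s\|_*+\frac12\|\A\x-\bb\|^2$, where $w_s$ lies between the one-sided derivatives of $f$ at $\|\hat\x_s\|_*$, and $w_s=1$ if $\hat\x_s=\mathbf{0}$. The task is to output, in binary, a point $\x$ with
\begin{equation}\label{eq_task}
\|\x-\hat\x\|\leq\tfrac14\|\hat\x\|\quad\text{for some stationary point }\hat\x .
\end{equation}

Updating one block at a time is very effective here. For $f(t)=t$, a proximal step of length $1/2$ on a random block multiplies the expected optimality gap by at most $1-1/(2S)$ \cite{RT14}. So $O(\log(1/\varepsilon))$ sweeps over the blocks reduce the gap by a factor $\varepsilon$, whatever $\|\A\|_2$ is. But each sweep is a chain of $S$ dependent steps. Can a parallel method be equally independent of $\|\A\|_2$?

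\subsection{Related Works}
The question comes from the Proximal Iteratively REweighted algorithm with Parallel Splitting (PIRE-PS) of Lu, Wei, Lin and Yan \cite{PIRE}. Theorem 3 in their supplement asserts that, for the squared loss, all blocks may move at once with steps $1/\mu_s$ whenever $\mu_s>\|\A_s\|_2^2/2$. Its proof uses the inequality $\|\A\bv\|^2\leq\sum_s\|\A_s\|_2^2\|\bv_s\|^2$, which is false in general, and the assertion fails too. Take
\[
F(\x)=\|\x\|_1+\tfrac12\|\x\|^2+\tfrac12(x_1+\dots+x_5)^2,\qquad\mu_s=2 .
\]
Starting from $\mathbf{1}$, the iterates are $t_k\mathbf{1}$ with $|t_{k+1}|=2|t_k|-\frac12$, and they diverge. This error does not affect the other algorithms in \cite{PIRE}. It leaves open whether a better parallel rule could deliver what was claimed.

Known guarantees for parallel coordinate methods depend on the spectrum or sparsity pattern of $\A$ \cite{Shotgun,RT16,FR15}. Tight limits are known for asynchronous stochastic coordinate descent \cite{CCT}, and there are lower bounds for parallel methods that see the objective through an oracle \cite{Nem94,BJLLS}. Neither kind restricts a general algorithm that reads $\A$ and may, for example, invert matrices. For matrix games, the deterministic number of matrix-vector products has been settled up to logarithms, with parallel depth left for future work \cite{KOS}.

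Linear programming is $\mathsf{P}$-complete \cite{DLR}, and so are several variants \cite{Serna,Megiddo,TX}. In the classical encoding of a circuit, a constraint violation can double at every gate. Hardness thus rests on exponentially accurate feasibility, which (\textbf{C2}) and (\textbf{C3}) exclude. In the other direction, positive linear programs and semidefinite games can be solved in depth polynomial in $\log n$ and $1/\varepsilon$ \cite{LN,JW}. Our question lies between these results, at accuracy $1/\mathrm{poly}(n)$.

The closest earlier work is on interactive proofs. Fortnow and Lund \cite{FL} gave public-coin proofs for $\mathsf{P}$ whose verifier uses space $O(\log^2N/\log\log N)$ on inputs of length $N$. The configurations of such a verifier form a decision process \cite{Condon}, and hence a quasi-polynomial linear program that tolerates errors. Refereed games \cite{FK} use a related mechanism. Our linear relaxation has the same size as this program and should be regarded as a version of their result. Goldwasser, Kalai and Rothblum \cite{GKR} later obtained log-space verifiers for $\mathsf{P}$. For deep circuits, however, their prover sends polynomials of degree $N^{\Omega(1)}$, and the evaluation point must stay hidden until the message is complete. Such a message does not fit in a state of a polynomial-size decision process, and we do not know how to turn that protocol into a small convex program.

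\subsection{Contributions}
We prove that task (\ref{eq_task}) is $\mathsf{P}$-complete for $f(t)=t$, and $\mathsf{P}$-hard for every $f$ satisfying (\textbf{C1}). Recall that $\mathsf{NC}$ consists of the problems solvable with polynomial work in polylogarithmic parallel time. Unless $\mathsf{NC}=\mathsf{P}$, no method with iterations in $\mathsf{NC}$ has an iteration count bounded by a function of the block condition number times $\mathrm{polylog}(n)$. This covers damping, momentum, line search, preconditioning and Newton steps alike. We also prove that bounded semidefinite games are $\mathsf{P}$-complete at inverse-polynomial accuracy. To our knowledge both results are new.

For scalar blocks we fall short of $\mathsf{P}$-completeness, because our reduction has quasi-polynomial size. It still excludes polylogarithmic depth for the Lasso and its concave variants, unless $\mathsf{PSPACE}=\mathsf{EXP}$.

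The proof follows the single event that all gates so far are correct, as in Kraj\'\i\v{c}ek's simulation of general proofs by tree-like ones \cite{Kra}. A convex program cannot name this event, so we replace it by agreement of fingerprints. These are values of low-degree extensions \cite{LFKN} along an expander walk \cite{AKS,AGHP}. Semidefinite analyses of expander walks have been used in list decoding \cite{AJQST}. The new step is to use one to certify an inverse-polynomial collision probability within a program of polynomial size, and thereby control the errors of an arbitrarily deep circuit.

\section{Fingerprint Relaxation of a Circuit}
A circuit has gates $1,\dots,N$. Each gate is a constant or the NAND of two earlier gates. Let $\y\in\{0,1\}^N$ be the true gate values. Computing $y_N$ is $\mathsf{P}$-complete under log-space reductions \cite{Ladner}.

For $\z\in\{0,1\}^N$, let $e_t(\z)\in\{0,1\}$ indicate that $\z$ breaks the rule of gate $t$, and let $D_t(\z)$ indicate that $z_t\neq y_t$. A constant gate has $D_t=e_t$. A gate with inputs $i,j$ has
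\begin{equation}\label{eq_gate}
D_t\leq e_t+D_i+D_j .
\end{equation}
Iterating (\ref{eq_gate}) loses a factor exponential in the depth, and this is the loss we must avoid. The construction uses only the $e_t$. The unknown $\y$ appears only in the analysis.

We build a linear relaxation (L) and a semidefinite relaxation (S) together. Let $m$ be the least positive integer with $m^m\geq32N$. Then $m\geq4$, $m=O(\log N/\log\log N)$ and $m^m=N^{O(1)}$. Let $q$ be the least power of two allowed below, and choose $k$ accordingly:
\begin{equation}\label{eq_par}
\text{(L)}\quad q\geq m^{m+2},\ \ k=1;\qquad\qquad\text{(S)}\quad q\geq m^6,\ \ k=m .
\end{equation}

\textbf{Fingerprints.} Fix $H\subseteq\F_q$ with $|H|=m$, and give the gates distinct points $\mathbf{h}_1,\dots,\mathbf{h}_N\in H^m$. Let $\ell_i$ be the polynomial of degree less than $m$ in each variable that is $1$ at $\mathbf{h}_i$ and $0$ elsewhere on $H^m$. For $0\leq t\leq N$ define
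\[
\Phi_t(\z,\br)=\sum_{i\leq t}z_i\ell_i(\br),\qquad\br\in\F_q^m .
\]
This is $\F_2$-linear in $\z$, and $\Phi_t(\z,\mathbf{h}_i)=z_i$ for $i\leq t$. A \emph{line} will mean an axis-parallel line in $\F_q^m$. On a line, $\Phi_t(\z,\cdot)$ is a univariate polynomial of degree less than $m$.

\textbf{Walks.} A \emph{walk} is a sequence $\br_1,\dots,\br_k$ in which each step adds a vector $\alpha(1,\beta,\dots,\beta^{m-1})$ with $\alpha,\beta\in\F_q$. In a random walk, $\br_1$ and all the pairs $(\alpha,\beta)$ are uniform and independent. Let $\W$ be the transition matrix, and let $\J$ be the matrix that averages over $\F_q^m$. The additive characters of $\F_q^m$ form an orthogonal eigenbasis of $\W$. The character indexed by $\bc\neq\mathbf{0}$ has eigenvalue $\Pr_\beta[\sum_jc_j\beta^{j-1}=0]$. Hence
\begin{equation}\label{eq_exp}
\|\W-\J\|_2\leq m/q .
\end{equation}

\textbf{Views.} A \emph{view} is specified by a time $t$, a walk, a line and three gates, with no relation required among them. It reveals $\Phi_t(\z,\cdot)$ on the walk and on the line, and the three chosen bits of $\z$. This is an $\F_2$-linear map of $\z$. We denote the view by its row space $V\subseteq\F_2^N$. Since $m$ values determine the whole line, $|V|\leq8q^{k+m}$. The real functions that depend only on the view are spanned by the characters $\chi_{\ba}(\z)=(-1)^{\langle\ba,\z\rangle}$, $\ba\in V$.

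Let $\mathcal{A}$ be the union of all the spaces $V$, and let $\mathcal{F}=\mathrm{span}\{\chi_\ba:\ba\in\mathcal{A}\}$. A linear functional $\cL$ on the real functions of $\z$ is \emph{admissible} if $\cL(1)=1$ and
\begin{itemize}
\item in case (L), $\cL(\psi)\geq0$ for every nonnegative function $\psi$ of one view;
\item in case (S), $\cL(g^2)\geq0$ for every $g\in\mathcal{F}$.
\end{itemize}
Taking $g=\sqrt\psi$ shows that the first property also holds in case (S).

\textbf{Variables.} We store the numbers $\cL(\chi_\bc)$ redundantly in a matrix $\X$, whose order we call $p$.
\begin{itemize}
\item In case (L), $\X$ is diagonal, with an entry $X_{V,\gamma}$ for each view $V$ and each linear form $\gamma:V\to\F_2$. For $\bc\in V$, the sum $\sum_\gamma(-1)^{\gamma(\bc)}X_{V,\gamma}$ is a \emph{reading} of $\bc$. Let $\theta$ be the number of views.
\item In case (S), the rows and columns of $\X$ are indexed by $\mathcal{A}$. The entry $X_{\ba,\ba'}$ is a \emph{reading} of $\ba+\ba'$. Let $\theta=|\mathcal{A}|$.
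\end{itemize}
In both cases $\theta\leq p$. Define a functional $\cL_\X$ by $\cL_\X(1)=1$ and, for $\bc\neq\mathbf{0}$, by letting $\cL_\X(\chi_\bc)$ be the first reading of $\bc$, or $0$ if there is none. It is affine in $\X$. Algorithm \ref{alg} lists the equations of the relaxation.

\begin{algorithm}[t]
\caption{Fingerprint relaxation}\label{alg}
\textbf{Input:} a circuit, and the case (L) or (S).\\
\textbf{Initialize:} $M=100p$, $\Theta=\theta+M$, $\varepsilon=1/(120Np)$.\\
\textbf{Unknown:} a matrix $\U$ of order $p+2$, diagonal in case (L), with leading block $\X$ and last two diagonal entries $u_0,u_1$.\\
\textbf{Output:} the linear system $\cB\U=\bv$ formed by the following equations.
\begin{enumerate}
\item Every reading of every $\bc$, including $\bc=\mathbf{0}$, equals $\cL_\X(\chi_\bc)$.
\item $\cL_\X(e_t)=0$ for $t=1,\dots,N$.
\item $u_1=M\cL_\X(z_N)$ and $u_0=M\cL_\X(1-z_N)$.
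\item $\tr\U=\Theta$.
\end{enumerate}
\end{algorithm}

\section{Error Analysis of the Relaxation}
For a true probability distribution on $\z$, the output can be wrong only if some gate is broken, so the union bound applies. Our key result is that admissible functionals obey almost the same bound.

\begin{theo}\label{thm_union}
In both cases, every admissible functional satisfies
\[
0\leq\cL(D_N)\leq\sum_{t=1}^N\cL(e_t)+\frac1{10}.
\]
\end{theo}
\noindent\textbf{Proof}. The lower bound holds because $D_N$ is a nonnegative function of one view. Let $Q^t_\br(\z)$ indicate that $\Phi_t(\z,\br)=\Phi_t(\y,\br)$. For a walk $\omega=(\br_1,\dots,\br_k)$, put $Q^t_\omega=\prod_lQ^t_{\br_l}$, and let $P_t=\E_\omega Q_\omega^t$. The first two steps prove the collision bound
\begin{equation}\label{eq_coll}
\cL(D_iP_t)\leq m^{-m}\qquad\text{for }1\leq i\leq t .
\end{equation}
In these steps $i$ and $t$ are fixed and we drop the superscript $t$. A \emph{line function} is a function of $z_i$ and of the values of $\Phi_t(\z,\cdot)$ on one line.

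\emph{Step 1: one random point.} We claim that
\begin{equation}\label{eq_base}
\frac{m^2}{q}-D_i\,\E_\br Q_\br\quad\text{is a sum of nonnegative line functions.}
\end{equation}
Let $\br[j]$ take its first $j$ coordinates from $\br$ and the rest from $\mathbf{h}_i$. For $1\leq j\leq m$, let $\Gamma$ be the line through $\br[j-1]$ in direction $j$, and set
\[
\psi_{\br,j}=\frac mq+D_iQ_{\br[j-1]}-D_i\,\frac1q\sum_{\br'\in\Gamma}Q_{\br'} .
\]
This is a line function. It is clearly nonnegative when $Q_{\br[j-1]}=1$. Otherwise $\Phi_t(\z,\cdot)$ and $\Phi_t(\y,\cdot)$ are different polynomials on $\Gamma$. They then agree at fewer than $m$ points, and again $\psi_{\br,j}\geq0$. Averaging over $\br$ and telescoping gives
\[
\sum_{j=1}^m\E_\br\psi_{\br,j}=\frac{m^2}q+D_iQ_{\mathbf{h}_i}-D_i\,\E_\br Q_\br .
\]
Since $Q_{\mathbf{h}_i}=1-D_i$, the middle term vanishes, which proves (\ref{eq_base}). In case (L) we have $k=1$ and $m^2/q\leq m^{-m}$, so (\ref{eq_coll}) follows by applying $\cL$.

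\emph{Step 2: amplification in case (S).} The form $\cL(gg')$ is positive semidefinite on $\mathcal{F}$. Write $|g|_\cL=\cL(g^2)^{1/2}$. Let $\mathcal{G}\subseteq\mathcal{F}$ be the span of the functions that depend only on $z_i$ and on the values of $\Phi_t(\z,\cdot)$ along one walk.

A view may combine any walk with any line. So $\psi g\in\mathcal{F}$ whenever $g\in\mathcal{G}$ and $\psi$ is a line function. If also $\psi\geq0$, then $\cL(\psi g^2)=\cL((\sqrt\psi g)^2)\geq0$. Apply this to $\psi=1-Q_\br$, and then to the terms of (\ref{eq_base}). For $g\in\mathcal{G}$ we obtain
\begin{align}
|Q_\br g|_\cL&\leq|g|_\cL,\label{eq_c1}\\
\E_\br|Q_\br g|_\cL^2&\leq\frac{m^2}{q}|g|_\cL^2\qquad\text{if }g=D_ig .\label{eq_c2}
\end{align}
Define families of functions, indexed by $\br\in\F_q^m$, by
\[
g_0(\br)=D_i,\qquad g_l(\br)=Q_\br\cdot(\W g_{l-1})(\br),\quad 1\leq l\leq m .
\]
For $l\geq1$ this says $g_l(\br)=D_i\,\E[Q_{\br_1}\cdots Q_{\br_l}\mid\br_1=\br]$. Thus every $g_l(\br)$ lies in $\mathcal{G}$ and is unchanged by multiplication with $D_i$. The same is true of $\bar g_l=\E_\br g_l(\br)$.

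Put $a_l=(\E_\br|g_l(\br)|_\cL^2)^{1/2}$, so that $|\bar g_l|_\cL\leq a_l$. Split
\[
g_l(\br)=Q_\br\,\bar g_{l-1}+Q_\br\,((\W-\J)g_{l-1})(\br).
\]
We bound the first term by (\ref{eq_c2}) and the second by (\ref{eq_c1}) and (\ref{eq_exp}). The bound (\ref{eq_exp}) applies to $\mathcal{F}$-valued families, as one sees by factoring out the null space of $|\cdot|_\cL$ and taking orthonormal coordinates. Since $q\geq m^6$,
\[
a_l\leq\Big(\frac m{\sqrt q}+\frac mq\Big)a_{l-1}\leq\frac{a_{l-1}}m .
\]
Also $a_0^2=\cL(D_i)\leq1$. By the Cauchy--Schwarz inequality, $\cL(D_iP_t)=\cL(1\cdot\bar g_m)\leq a_m\leq m^{-m}$. This proves (\ref{eq_coll}).

\emph{Step 3: summing over the gates.} We have $\Phi_t(\z,\br)=\Phi_{t-1}(\z,\br)+z_t\ell_t(\br)$. Hence $Q_\omega^{t-1}=1$ and $z_t=y_t$ together imply $Q^t_\omega=1$. For a gate $t$ with inputs $i,j$, inequality (\ref{eq_gate}) now gives
\[
Q_\omega^{t-1}-Q_\omega^t\leq Q_\omega^{t-1}D_t\leq e_t+Q_\omega^{t-1}(D_i+D_j).
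\]
All the terms depend on a single view, with time $t-1$, walk $\omega$ and gates $t,i,j$. So $\cL$ preserves the inequality. Averaging over $\omega$ and using (\ref{eq_coll}),
\[
\cL(P_{t-1})-\cL(P_t)\leq\cL(e_t)+2m^{-m}.
\]
The same bound holds for a constant gate. Finally, $D_N\leq1-Q^N_\omega+D_NQ_\omega^N$ also involves a single view, and $P_0=1$. Therefore
\[
\cL(D_N)\leq1-\cL(P_N)+m^{-m}\leq\sum_t\cL(e_t)+(2N+1)m^{-m}.
\]
The last term is at most $3/32$. \hfill$\blacksquare$

\begin{theo}\label{thm_sys}
The system produced by Algorithm \ref{alg} has the following properties.
\begin{enumerate}[(1)]
\item Its coefficients are multiples of $1/8$. Its size and its coefficients are bounded by $T$, and it can be written in space $O(\log T)$, where $T=N^{O(1)}$ in case (S) and $T=N^{O(\log N/\log\log N)}$ in case (L).
\item It has a positive semidefinite solution $\U^\natural$, in which $u_{1-y_N}=0$.
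\item Every symmetric positive semidefinite $\U$ with $\|\cB\U-\bv\|_\infty\leq\varepsilon$ satisfies
\[
u_{y_N}-u_{1-y_N}\geq\tfrac34M-2\varepsilon .
\]
\end{enumerate}
\end{theo}
\noindent\textbf{Proof}. (1) There are at most $(N+1)N^3mq^{2m+2k}$ views, and $|V|\leq8q^{k+m}$. All sizes are therefore $(Nq^m)^{O(1)}$. In case (S), $q\leq m^7$, so $q^m\leq(m^m)^7=N^{O(1)}$. In case (L), $q=N^{O(1)}$. The Fourier coefficients of $e_t$ and $z_N$ are multiples of $1/8$.

A view together with an element of $V$ has a label of $O(\log N+m\log q)$ bits. Each coordinate of that element is obtained from values $\ell_i(\br)$ by field arithmetic in the same space. Equality and linear dependence can be tested coordinate by coordinate. This suffices to remove repetitions from $\mathcal{A}$, to list the forms $\gamma$, and to print the equations.

(2) In case (L), let $X_{V,\gamma}$ be $1$ if $\gamma=\langle\cdot,\y\rangle$ on $V$, and $0$ otherwise. In case (S), let $X_{\ba,\ba'}=\chi_\ba(\y)\chi_{\ba'}(\y)$. Then $\X\succeq0$, $\tr\X=\theta$, and each reading of $\bc$ equals $\chi_\bc(\y)$. Set $u_{y_N}=M$ and all other entries of $\U$ outside $\X$ to zero.

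(3) Let $\E_\z$ be the uniform average over $\z$. In case (S), for $g=\sum_{\ba\in\mathcal{A}} g_\ba\chi_\ba$, the first group of equations and $\X\succeq0$ give
\[
\cL_\X(g^2)\geq-\varepsilon\Big(\sum_\ba|g_\ba|\Big)^2\geq-p\varepsilon\,\E_\z g^2 .
\]
In case (L), each nonnegative function of a view $V$ is a nonnegative combination of the indicators $\psi_\gamma=|V|^{-1}\sum_{\bc\in V}(-1)^{\gamma(\bc)}\chi_\bc$. Fourier inversion gives
\[
\cL_\X(\psi_\gamma)\geq X_{V,\gamma}-\varepsilon\geq-p\varepsilon\,\E_\z\psi_\gamma,
\]
because $\E_\z\psi_\gamma=1/|V|\geq1/p$. In both cases $(\cL_\X+p\varepsilon\E_\z)/(1+p\varepsilon)$ is thus admissible. Theorem \ref{thm_union} and $\cL_\X(e_t)\leq\varepsilon$ yield
\[
|\cL_\X(D_N)|\leq\tfrac1{10}+3Np\varepsilon=\tfrac18 .
\]
By the third group of equations, $u_{y_N}-u_{1-y_N}\geq M(1-2\cL_\X(D_N))-2\varepsilon$. \hfill$\blacksquare$

\medskip
Two remarks explain the choice (\ref{eq_par}).
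\begin{enumerate}[(1)]
\item Step 3 needs a collision probability of order $1/N$. Step 1 reaches this only over a field of polynomial size, where a point of $\F_q^m$ takes about $\log^2N/\log\log N$ bits. This is the cost of case (L).
\item In case (S), a whole walk and its fingerprint take $O(\log N)$ bits. The price is the spectral bound in Step 2, which applies to sums over many views. That step is the only use of semidefiniteness beyond single views.
\end{enumerate}

\section{Hardness with Multiple Splitting}
We now turn Theorem \ref{thm_sys} into instances of (\ref{eq_prob}). In the next two reductions, $y_N$ is read from the sign of a fixed signed sum of the entries of any valid answer.

\subsection{Convex Penalties}
\begin{theo}\label{thm_convex}
Let $f(t)=t$. Consider instances of (\ref{eq_prob}) that satisfy (\textbf{C2}) and (\textbf{C3}) and whose minimizer has $\|\x^*\|\geq1$.
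\begin{enumerate}[(1)]
\item Task (\ref{eq_task}), with $d$ part of the input, is $\mathsf{P}$-complete under log-space reductions.
\item Evaluation of circuits with $N$ gates reduces, in space $O(\log^2N/\log\log N)$, to task (\ref{eq_task}) with $d=1$. So if the latter is solvable in polylogarithmic space, and in particular if it is in $\mathsf{NC}$, then all of $\mathsf{P}$ is solvable in polylogarithmic space and $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{enumerate}
Both statements remain true with $1/2$ in place of $1/4$ in (\ref{eq_task}).
\end{theo}
\noindent\textbf{Proof}. Use case (S) for (1) and case (L) for (2). Let $B\geq1$ be an integer bound on $\|\cB\|_2$, for example the sum of the absolute values of its entries, rounded up. Set $\lambda=16\Theta^3B^2/\varepsilon^2$.

\emph{Step 1: replacing the cone by the norm.} Let $\U^*$ minimize
\[
G(\U)=\lambda\|\U\|_*+\frac12\|\U\|^2+\frac{\lambda^2}2\|\cB\U-\bv\|^2
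\]
over all square matrices in case (S), and over diagonal matrices in case (L). Put $\rho=\|\cB\U^*-\bv\|$ and $\nu=\|\U^*\|_*-\tr\U^*\geq0$. The trace equation gives $\tr\U^*\geq\Theta-\rho$. Also $G(\U^*)\leq G(\U^\natural)\leq\lambda\Theta+\Theta^2/2$. Combining the two,
\[
2\lambda\nu+\|\U^*\|^2+(\lambda\rho-1)^2\leq\Theta^2+1 .
\]
Hence
\[
\|\U^*\|\leq\Theta+1\leq1.02M,\qquad\nu\leq\Theta^2/\lambda,\qquad\rho\leq(\Theta+2)/\lambda\leq\varepsilon/2 .
\]
Take a singular value decomposition $\U^*=\sum_j\sigma_j\mathbf{p}_j\mathbf{q}_j^T$, and let $\U^+=\sum_j\sigma_j\mathbf{q}_j\mathbf{q}_j^T$. This matrix is positive semidefinite, and it is diagonal in case (L). We have
\[
\|\U^*-\U^+\|^2=2\sum_j\sigma_j^2(1-\langle\mathbf{p}_j,\mathbf{q}_j\rangle)\leq2\|\U^*\|\nu\leq\frac{4\Theta^3}{\lambda}=\frac{\varepsilon^2}{4B^2}.
\]
So $\|\cB\U^+-\bv\|\leq\varepsilon$, and Theorem \ref{thm_sys}(3) applies to $\U^+$. Returning to $\U^*$, we get
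\begin{equation}\label{eq_gap}
u^*_{y_N}-u^*_{1-y_N}\geq\tfrac34M-3\varepsilon\geq0.74M>\|\U^*\|/\sqrt2 .
\end{equation}
The functional $u_1-u_0$ has norm $\sqrt2$. So $\|\U^*\|\geq1$, and by (\ref{eq_gap}) the sign of $u_1-u_0$ determines $y_N$ at every $\U$ with $\|\U-\U^*\|\leq\|\U^*\|/2$.

\emph{Step 2: splitting.} Take $R=\lambda^2B^2$ copies of the variable, and define
\begin{equation}\label{eq_inst}
F(\U_1,\dots,\U_R)=\lambda\sum_{j=1}^R\|\U_j\|_*+\frac12\sum_{j=1}^R\|\U_j\|^2+\frac12\Big\|\frac1B\sum_{j=1}^R(\cB\U_j-\bv)\Big\|^2 .
\end{equation}
This is an instance of (\ref{eq_prob}) in which $\A$ is the identity stacked on $B^{-1}[\cB,\dots,\cB]$. In case (S) the blocks are the $\U_j$. In case (L) they are the individual diagonal entries, and the penalty is the $\ell_1$-norm. Either way, $\A^T\A\succeq\mathbf{I}$ and $\|\A_s\|_2^2\leq1+\|\cB\|_2^2/B^2\leq2$. All sizes, numerators and denominators are $T^{O(1)}$, so the instance can be written in unary in space $O(\log T)$.

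The function (\ref{eq_inst}) is strongly convex and symmetric in the copies, and $F(\U,\dots,\U)=R\,G(\U)$. Its minimizer is therefore $\x^*=(\U^*,\dots,\U^*)$. If $\|\x-\x^*\|\leq\|\x^*\|/2$, then the average of the copies in $\x$ is within $\|\U^*\|/2$ of $\U^*$. The sign of the sum of $u_1-u_0$ over the copies then gives $y_N$. This proves both reductions.

\emph{Step 3: the complexity statements.} A proximal gradient step of length $1/(2S)$ contracts the distance to $\x^*$ by the factor $1-1/(2S)$. So $O(S)$ steps from zero solve the task. Since $\|\x^*\|\geq1$, it is enough to perform each singular value thresholding with inverse-polynomial error. The task is thus solvable in polynomial time, which completes (1).

In (2), the logarithm of the instance size is $O(\log^2N)$. Composing the reduction with a polylogarithmic-space solver therefore evaluates circuits in polylogarithmic space. The equality $\mathsf{PSPACE}=\mathsf{EXP}$ follows by padding. \hfill$\blacksquare$

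\subsection{Nonconvex Penalties}
A reweighted algorithm only seeks a stationary point. This freedom does not help.

\begin{theo}\label{thm_concave}
For every $f$ satisfying (\textbf{C1}), task (\ref{eq_task}) under (\textbf{C2}) and (\textbf{C3}) is $\mathsf{P}$-hard under log-space reductions. For $d=1$, it is not solvable in polylogarithmic space unless $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{theo}
\noindent\textbf{Proof}. Take the instance $(\A,\bb,\lambda)$ in (\ref{eq_inst}), with minimizer $\x^*$. Let $\tau$ be the reciprocal of a polynomially bounded integer, chosen so that $2C\lambda d\tau\|\bb\|\leq1/8$. Consider (\ref{eq_prob}) with penalty $f$ and data $(\A,\tau\bb,\tau\lambda)$, and write any stationary point as $\tau\bar\x$.

Then $\bar\x$ minimizes $\lambda\sum_sw_s\|\x_s\|_*+\frac12\|\A\x-\bb\|^2$, where by (\textbf{C1})
\[
0\leq w_s\leq1,\qquad1-w_s\leq C\tau\sqrt d\,\|\bar\x_s\| .
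\]
Comparison with $\x=\mathbf{0}$ gives $\|\bar\x\|\leq\|\A\bar\x\|\leq2\|\bb\|$. By optimality, there are subgradients $\boldsymbol\xi_s$ of the nuclear norm at $\bar\x_s$ with $\lambda w_s\boldsymbol\xi_s+\A_s^T(\A\bar\x-\bb)=\mathbf{0}$. The blocks $\lambda(1-w_s)\boldsymbol\xi_s$ therefore form a subgradient of (\ref{eq_inst}) at $\bar\x$. That function is $1$-strongly convex and $\|\boldsymbol\xi_s\|\leq\sqrt d$, so
\[
\|\bar\x-\x^*\|\leq C\lambda d\tau\|\bar\x\|\leq\tfrac18\leq\tfrac18\|\x^*\| .
\]
If $\|\x-\tau\bar\x\|\leq\|\tau\bar\x\|/4$, then $\|\x/\tau-\x^*\|\leq\frac{13}{32}\|\x^*\|$. Thus $\x$ determines $y_N$ exactly as in Theorem \ref{thm_convex}. \hfill$\blacksquare$

\subsection{Semidefinite and Matrix Games}
The same system limits general-purpose solvers.

\begin{theo}\label{thm_game}
Given rational symmetric matrices $\mathbf{G}_j$ with $\|\mathbf{G}_j\|_2\leq1$, and an integer $K$ in unary, it is $\mathsf{P}$-complete to approximate
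\[
\min_{\mathbf{Y}\succeq0,\ \tr\mathbf{Y}=1}\ \max_j\ \langle\mathbf{G}_j,\mathbf{Y}\rangle
\]
within $1/K$. For diagonal $\mathbf{G}_j$, that is, for zero-sum matrix games, this cannot be done in polylogarithmic space unless $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{theo}
\noindent\textbf{Proof}. Add the equation $u_0=0$ to the system of Theorem \ref{thm_sys}. If $y_N=1$, then $\U^\natural$ is still a solution. If $y_N=0$, then every positive semidefinite $\U$ violates some equation by more than $\varepsilon$, by Theorem \ref{thm_sys}(3) and $u_1\geq0$.

Substitute $\U=\Theta\mathbf{Y}$ and make each residual homogeneous by using $\tr\mathbf{Y}=1$. Let the $\mathbf{G}_j$ be the symmetrized matrices of these residuals, taken with both signs and divided by a common bound $T^{O(1)}$ on their norms. The value is $0$ if $y_N=1$ and at least $T^{-O(1)}$ otherwise. In case (L), the $\mathbf{G}_j$ are diagonal. Finally, the projected subgradient method solves the problem in time polynomial in $K$ and the input size. \hfill$\blacksquare$

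\medskip
We add three remarks on the scope of these results.
\begin{enumerate}[(1)]
\item Theorem \ref{thm_game} excludes an interior-point method for bounded semidefinite programs with $\mathrm{polylog}(n/\varepsilon)$ iterations, each in $\mathsf{NC}$, unless $\mathsf{NC}=\mathsf{P}$. Hardness at exponentially small $\varepsilon$ does not exclude such a method.
\item Fix $\delta>0$. By appending uncoupled blocks with zero data to (\ref{eq_inst}), we may assume that $\|\A\|_2^2\leq n^\delta$ and that the solution has at most $n^\delta$ nonzero blocks. In contrast, if $\|\A\|_2^2$ is polylogarithmic, then polylogarithmically many proximal gradient steps solve the convex problem.
\item These are worst-case results. They do not conflict with the speedups observed on Gaussian data in \cite{PIRE}.
\end{enumerate}

\section{Conclusions}
Block Lipschitz constants govern the number of sweeps of a sequential method. Unless $\mathsf{NC}=\mathsf{P}$, they cannot govern the running time of a parallel one, even for the squared loss, a strongly convex objective and constant relative error. The reason is that a polynomially conditioned semidefinite program can carry out any polynomial-time computation. It remains open whether the Lasso under (\textbf{C2}) and (\textbf{C3}) is $\mathsf{P}$-complete. A linear relaxation with polynomial size and polynomially bounded coefficients that certifies the collision bound (\ref{eq_coll}) is the missing piece in our approach.

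\end{document}
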